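# Cyclic projections onto affine subspaces: a short proof of the angle criterion and the trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider cyclic projections onto finitely many, possibly non-intersecting, closed affine subspaces of a real Hilbert space. Bauschke, Borwein, and Lewis showed that the angle of the parallel subspaces is positive exactly when their orthogonal complements have a closed sum, and that the iterates, taken once per sweep, then converge linearly. For two sets they also stated a trichotomy: divergence, arbitrarily slow convergence, or linear convergence. We give a short self-contained proof of these results for any finite number of sets. The two difficult implications are read off from one geometric series with suitably chosen signs. No spectral theory, open mapping theorem, regularity theory, or orthogonalization is used.

## 1. The problem

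**1.1. Introduction and formulation.** A natural way to look for a point satisfying several constraints is to project onto each constraint set in turn. For closed affine subspaces with a common point, von Neumann [**16**] and Halperin [**8**] proved that this procedure converges in norm. Their theorem leaves open how fast it converges, and what happens without a common point.

Bauschke, Borwein, and Lewis [**3**] addressed both questions. The result announced in their abstract is linear convergence under a closed sum condition [**3**, Theorem 5.7.8]. It rests on an angle criterion [**3**, Theorem 3.7.4] and is completed by a norm dichotomy and a two set trichotomy [**3**, Theorems 5.7.5 and 5.7.16]. We take these four statements together as the main theorem. Its difficulty lies in two implications:

- **(A)** If the angle is zero, then the sum of the orthogonal complements is not closed.
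- **(B)** If the angle is zero and the iterates converge, then they can do so arbitrarily slowly.

In [**3**], (A) is derived from Bauschke and Borwein's regularity theorem [**2**, Theorem 5.19]. The proof of (B) in [**3**] contains errors, which Bauschke, Deutsch, and Hundal [**4**] repaired using the spectral theorem. Deutsch and Hundal [**7**] and Badea, Grivaux, and Müller [**1**] extended (B) to finitely many subspaces.

Our aim is to show that one vector, constructed in a few lines, proves both (A) and (B).

SETTING. Let $H$ be a real Hilbert space. Except in Subsection 3.3, the constraints are closed affine subspaces

$$\boxed{C_i=c_i+L_i,\qquad L_i\text{ a closed linear subspace},\qquad c_i\in L_i^\perp\qquad(1\le i\le N),}$$

with projections $P_ix=c_i+P_{L_i}x$. The *orbit* of a starting point $x^0=x_N^0$ consists of the points $x_i^n:=P_i\cdots P_1x_N^{n-1}$, for $n\ge1$. Let $F_i$ be the fixed point set of $Q_i:=P_i\cdots P_1P_N\cdots P_{i+1}$. We abbreviate $Q:=Q_N=P_N\cdots P_1$, $F:=F_N$, and $x^n:=x_N^n=Q^nx^0$. The associated linear objects are

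$$\boxed{T:=P_{L_N}\cdots P_{L_1},\qquad L:=L_1\cap\cdots\cap L_N,\qquad S:=L_1^\perp+\cdots+L_N^\perp\subseteq L^\perp.}$$

Following [**3**], the *angle* $\gamma=\gamma(L_1,\dots,L_N)\in[0,\pi/2]$ is given by $\cos\gamma=\|TP_{L^\perp}\|$.

OVERVIEW. Section 2 records the standard estimates for one sweep and then constructs the vector. Section 3 deduces the main theorem. For completeness, it also gives a condensed classical proof of the dichotomy for general convex sets [**3**, Theorem 5.2.1]. No cited result is assumed in any proof.

**1.2. Notation.** We write $d(x,C)$ for the distance from $x$ to $C$, and put

$$\delta(x):=d(x,L_1)+\cdots+d(x,L_N).$$

## 2. A toolbox

**2.1. One sweep.** Both $P_i$ and $P_{L_i}$ move each point by a vector in $L_i^\perp$. Hence

$$Qx=Tx+b,\quad\text{where } b:=Q0\in S,\qquad\text{and}\qquad \operatorname{range}(I-T)\subseteq S. \tag{1}$$

In particular, $T$ maps $L^\perp$ into itself, and $\cos\gamma$ is the norm of this restriction.

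PROPOSITION 2.1.1. For all $x,u\in H$, every $i$, and every $k\ge1$,

$$\max\{\|x-Tx\|^2,\ d^2(x,L_i)\}\le N\big(\|x\|^2-\|Tx\|^2\big), \tag{2}$$

$$\langle x-T^kx,u\rangle\le k\,\|x\|\,\delta(u). \tag{3}$$

Also, for each $s\in S$ there is a constant $M_s$ such that

$$\langle s,u\rangle\le M_s\,\delta(u),\quad\text{for all }u\in H. \tag{4}$$

PROOF. Put $y_0:=x$, $y_i:=P_{L_i}y_{i-1}$, and $v_i:=y_{i-1}-y_i\in L_i^\perp$. By Pythagoras,

$$\textstyle\sum_i\|v_i\|^2=\|x\|^2-\|Tx\|^2.$$

Since $x-y_i=v_1+\cdots+v_i$, $y_i\in L_i$, and $y_N=Tx$, Cauchy–Schwarz gives (2).

If $s=\sum_is_i$ with $s_i\in L_i^\perp$, then $\langle s,u\rangle=\sum_i\langle s_i,u-P_{L_i}u\rangle$. So (4) holds with $M_s=\max_i\|s_i\|$. For $s=x-Tx=\sum_iv_i$, this constant is at most $\|x\|$. Adding the resulting inequalities for $x,Tx,\dots,T^{k-1}x$ gives (3). ∎

COROLLARY 2.1.2. The fixed point set of $T$ is $L$, the sum $S$ is dense in $L^\perp$, and $T^nx\to0$ for every $x\in L^\perp$.

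PROOF. Clearly $T$ fixes $L$. If $\langle x,x-Tx\rangle=0$, then $\|x\|\le\|Tx\|$, so $x\in L$ by (2). This applies to every fixed point of $T$ and to every vector orthogonal to $\operatorname{range}(I-T)$. Thus the fixed point set is $L$, and by (1) both $\operatorname{range}(I-T)$ and $S$ are dense in $L^\perp$.

For $y\in H$, the norms $\|T^ny\|$ decrease to a limit, so (2) gives $T^n(y-Ty)\to0$. Density and $\|T^n\|\le1$ extend this convergence to all of $L^\perp$. ∎

REMARK 2.1.3. Inequality (2) and this proof of the von Neumann/Halperin theorem are classical. See Halperin [**8**], and Netyanun and Solmon's account [**13**] of Kakutani's argument.

**2.2. One series.**

PROPOSITION 2.2.1. Suppose $\gamma=0$, and let $(\lambda_k)_{k\ge1}$ be a sequence in $[0,1]$ tending to $0$. Then there is $z\in L^\perp$ with

$$z\notin S\qquad\text{and}\qquad\|T^kz\|\ge\lambda_k/4,\quad\text{for all }k\ge1.$$

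PROOF. For $j\ge1$, pick $n_j\ge1$ such that $\lambda_k\le4^{-j}$ for all $k>n_j$. Since $T$ has norm $1$ on $L^\perp$, inequality (2) provides unit vectors $u_j\in L^\perp$ with

$$\delta(u_j)\le8^{-j}/n_j.$$

Successively replacing $u_j$ by $-u_j$ where necessary, we arrange that $\langle\sum_{m<j}4^{-m}u_m,\,u_j\rangle\ge0$. Define

$$\boxed{z:=3\sum_{j\ge1}4^{-j}u_j.}$$

Then $z\in L^\perp$, $\|z\|\le1$, and

$$\langle z,u_j\rangle\ \ge\ 3\cdot4^{-j}-3\sum_{m>j}4^{-m}\ =\ 2\cdot4^{-j}. \tag{5}$$

If $z$ were in $S$, then (4) would give $\langle z,u_j\rangle\le M_z8^{-j}$, contradicting (5) for large $j$.

Finally, given $k$ with $\lambda_k>0$, choose $j\ge1$ with $4^{-j}<\lambda_k\le4^{1-j}$. Then $k\le n_j$, so (3) and (5) yield

$$\|T^kz\|\ \ge\ \langle T^kz,u_j\rangle\ \ge\ \langle z,u_j\rangle-k\,\delta(u_j)\ \ge\ 2\cdot4^{-j}-8^{-j}\ \ge\ 4^{-j}\ \ge\ \lambda_k/4.\qquad∎$$

REMARKS 2.2.2.

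- Choosing signs in a geometric series is a known form of the gliding hump method. We take it from Sokal's proof of the uniform boundedness theorem [**15**].
- Unit vectors close to every $L_i$ already occur in the proof of [**3**, Theorem 3.7.4]. Kopecká [**9**, Section 1] identifies *orthonormal* sequences of such vectors as the cause of slow convergence.
- Building a slow orbit from a series of almost fixed vectors is also an existing idea. The closest arguments we know are Müller's [**12**] and Borodin and Kopecká's [**5**]. The latter treats greedy approximation and, as we recall it, tests the iterates against an orthonormal sequence. That slow vectors exist outside $S$ was announced by Müller, as reported in [**5**].

## 3. Main results

**3.1. The angle and the trichotomy.**

THEOREM 3.1.1. The following are equivalent: $\gamma>0$; $S=L^\perp$; $S$ is closed. Furthermore, precisely one of three cases occurs.

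(i) $F=\emptyset$. In this case $\gamma=0$, and $\|x^n\|\to+\infty$ for every $x^0$.

(ii) $F\ne\emptyset$ and $\gamma=0$. In this case $x^n\to P_Fx^0$ in norm for every $x^0$. For each sequence $(\lambda_k)$ in $[0,1]$ tending to $0$, some $x^0$ satisfies
$$\|x^k-P_Fx^0\|\ge\lambda_k,\quad\text{for all }k\ge1.$$

(iii) $F\ne\emptyset$ and $\gamma>0$. In this case, for all $x^0$ and $n\ge1$,
$$\|x^n-P_Fx^0\|\le(\cos\gamma)^n\,\|x^0-P_Fx^0\|.$$

In (ii) and (iii), the limit is

$$P_Fx^0=P_Lx^0+P_F0=P_Lx^0+\sum_{k\ge0}(TP_{L^\perp})^kb.$$

In (iii), the series equals $(I-TP_{L^\perp})^{-1}b$.

PROOF. By (1), $F$ is the solution set of $(I-T)f=b$, and $b\in L^\perp$.

*Step 1: the angle.* If $\gamma>0$, then the Neumann series $\sum_kT^k$ inverts $I-T$ on $L^\perp$. Hence $F\neq\emptyset$, and (1) gives $S=L^\perp$, which is closed. If $\gamma=0$, then $S$ is dense in $L^\perp$ (Corollary 2.1.2) but misses the vector $z$ of Proposition 2.2.1. So $S$ is not closed.

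*Step 2: $F$ is nonempty.* By Corollary 2.1.2, $F$ is a translate of $L$. Thus $f:=P_Fx^0$ is the unique point of $F$ with $x^0-f\in L^\perp$, and it equals $P_Lx^0+P_F0$. Moreover,

$$x^n-f=T^n(x^0-f).$$

This tends to $0$ by Corollary 2.1.2, and its norm is at most $(\cos\gamma)^n\|x^0-f\|$. In particular, $P_F0=\lim_nQ^n0=\sum_kT^kb$, which gives the formulae for the limit.

If $\gamma=0$, take any $f\in F$ and the vector $z$ of Proposition 2.2.1. The starting point $x^0:=f+4z$ has $P_Fx^0=f$ and $\|x^k-f\|=4\|T^kz\|\ge\lambda_k$.

*Step 3: $F$ is empty.* Step 1 shows that $\gamma=0$. Since $x^1-x^0\in L^\perp$ by (1),

$$b-(I-T)x^n=x^{n+1}-x^n=T^n(x^1-x^0)\to0.$$

A bounded subsequence of $(x^n)$ would have a weak cluster point $f$, and then $(I-T)f=b$. This is impossible, so $\|x^n\|\to+\infty$. ∎

REMARKS 3.1.2. The theorem contains [**3**, Theorems 3.7.4, 5.7.5, and 5.7.16], where our $b$ is written $\mathbf{Tc}$. The reduction to $T$ in Step 2 is Kosmol and Zhou's [**10**]. The simplification lies in (A) and (B):

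- For (B), the two set proof in [**4**] passes through the spectral theorem and fourteen claims. The proof of [**1**, Theorem 2.1] invokes a theorem from [**12**] on orbits of operators with spectral radius one. The proof in [**7**] goes through a general lethargy theorem. In these approaches, the link with the closedness of $S$ is a further result.
- The route through orthonormal sequences [**9**, Lemma 1.1] needs the regularity theorem of [**2**], a weakly null subsequence, and an orthogonalization lemma. The choice of signs replaces all three, because only the one-sided bound (5) is needed.
- The shortest proof of (A) that we know is Lions' [**11**], which uses the open mapping theorem. Here (A) costs one sentence after (5). Unlike ours, the arguments of [**11**] and [**3**] also bound $\cos\gamma$ in terms of an auxiliary constant, but that bound is not part of the theorem.

Our descriptions of the arguments in [**5**, **7**, **11**, **12**, **13**] are from memory.

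**3.2. Linear convergence.** The remaining assertions of [**3**, Theorem 5.7.8] now follow.

COROLLARY 3.2.1. Suppose $S$ is closed. Then each $F_i$ is nonempty, each angle $\gamma_i:=\gamma(L_{i+1},\dots,L_N,L_1,\dots,L_i)$ is positive, and

$$\|x_i^{n+1}-P_{F_i}x^0\|\le(\cos\gamma_i)^{n}\,\|x_i^1-P_{F_i}x^0\|,\quad\text{for all }n\ge1.$$

Each of the following conditions makes $S$ closed:

(i) Some $L_i\cap L^\perp$ has finite dimension (for instance, some $L_i$ or $H$ itself does).

(ii) At most one $L_i$ has infinite codimension (for instance, all $C_i$ are hyperplanes).

(iii) $\gamma(L_i,L_{i+1}\cap\cdots\cap L_N)>0$ for all $i<N$.

PROOF. Neither $S$ nor $L$ depends on the order of the sets. Apply Theorem 3.1.1 to the rotated tuple with starting point $x_i^1$. Since $F_i$ is a translate of $L$ and $x_i^1-x^0\in L^\perp$, we have $P_{F_i}x_i^1=P_{F_i}x^0$. This proves the estimate.

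Under (i), write $S=L_i^\perp+(S\cap L_i)$ and note that $S\cap L_i\subseteq L^\perp\cap L_i$. So under (i), and evidently under (ii), $S$ is the sum of a closed subspace and a finite-dimensional one. It is therefore closed.

Under (iii), put $K_i:=L_i\cap\cdots\cap L_N$. Theorem 3.1.1 for the pair $(L_i,K_{i+1})$ gives $K_i^\perp=L_i^\perp+K_{i+1}^\perp$. Iterating, we get $L^\perp=K_1^\perp=S$. ∎

**3.3. The general convex case.** The proof of the main theorem is complete. This independent subsection treats [**3**, Theorem 5.2.1], and we claim no new idea for it.

Let $C_1,\dots,C_N$ now be closed convex nonempty sets, with $P_i$, $Q_i$, $F_i$, and orbits defined as before. Indices are cyclic, and $x_{N+1}^n:=x_1^{n+1}$. A *cycle* is a tuple $(g_1,\dots,g_N)$ with $g_{i+1}=P_{i+1}g_i$ for all $i$. A point lies in $F_i$ exactly when it is the $i$-th entry of a cycle, so the $F_i$ are all empty or all nonempty.

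THEOREM 3.3.1. If the $F_i$ are empty, then $\|x_i^n\|\to+\infty$ for each $i$. Otherwise:

(i) $(x_1^n,\dots,x_N^n)$ converges weakly to a cycle $(f_1,\dots,f_N)$.

(ii) $\|f_i-g\|\le\|x_i^m-g\|$ for all $g\in F_i$ and $m\ge1$.

(iii) $x_{i+1}^n-x_i^n\to g_{i+1}-g_i$ in norm, for every cycle $(g_1,\dots,g_N)$.

PROOF. A projection $P$ onto a closed convex set satisfies the standard inequality

$$\|(x-Px)-(y-Py)\|^2\le\|x-y\|^2-\|Px-Py\|^2.$$

Along two orbits the right-hand sides telescope, so

$$(x_{i+1}^n-x_i^n)-(y_{i+1}^n-y_i^n)\to0. \tag{6}$$

The norms of $e^n:=x^{n+1}-x^n$ decrease to some $\rho$. Taking $y^0:=x^1$ and summing (6) over one sweep gives $e^{n+1}-e^n\to0$. Hence, for each $m$,

$$m\rho=\lim_n\|x^{n+m}-x^n\|\le\|x^m-x^0\|.$$

Suppose a bounded subsequence of $(x^n)$ converges weakly to $f$. The last inequality forces $\rho=0$. Since $\|x^n-Qf\|\le\|e^n\|+\|x^n-f\|$, along that subsequence we get

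$$\|f-Qf\|^2=\lim\big(\|x^n-Qf\|^2-\|x^n-f\|^2\big)\le0.$$

Thus $f\in F$. In particular, $F=\emptyset$ implies $\|x^n\|\to+\infty$.

If $F\ne\emptyset$, then $\|x^n-g\|$ decreases for each $g\in F$. So $(x^n)$ is bounded and its weak cluster points lie in $F$. For two such points $f,f'$, the sequence $\|x^n-f\|^2-\|x^n-f'\|^2$ converges. Hence so does $\langle x^n,f-f'\rangle$, which forces $f=f'$.

Rotating the indices gives the same conclusions for each $(x_i^n)$. Call the weak limits $f_i\in F_i$. Weak lower semicontinuity of the norm gives (ii), and (6) with $y_i^n=g_i$ gives (iii). Applying (iii) to the cycle with $g_N=f_N$ shows that $f_i=g_i$ for all $i$, which proves (i). ∎

REMARK 3.3.2. This proof condenses arguments of Bruck and Reich [**6**] and Opial [**14**], together with the comparison of orbits in [**3**].

**3.4. Related algorithms.** For linear subspaces with $\gamma=0$, changing the order of the projections cannot prevent slow convergence. Applying any $P_{L_i}$ to a point of the unit ball lowers its inner product with $u_j$ by at most $\delta(u_j)$. The last line of the proof of Proposition 2.2.1 therefore gives $\|Wz\|\ge\lambda_k/4$ for every product $W$ of $k$ projections drawn from $P_{L_1},\dots,P_{L_N}$. The same vector $z$ thus serves for cyclic, random, and greedy orders.
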